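# A SHORT PROOF OF THE MASKED BELLMAN BOUND FOR OFF-DYNAMICS TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feng, Yin, Ong and Soh (2026) proved that value iteration with masked actions yields a nearly optimal policy for an environment with blocked transitions, provided the dynamics are nearly deterministic. We give a short, self-contained proof of their theorem. The mask agrees with the blocking pattern at a most likely successor, so a single equation bounds the Bellman residual of the last iterate in the target environment. One telescoping sum then finishes the argument. The proof needs no auxiliary lemmas and no optimal action-value function. Under the original hypotheses it also gives a stronger bound, quadratic rather than cubic in the horizon $1/(1-\gamma)$. A two-state example shows that the quadratic order is necessary.

## 1 INTRODUCTION

An agent trained in one environment may be deployed in another where some passages are closed. Masked Skill Token Training (Feng et al., 2026) prepares for this by disabling actions during Bellman updates in the training environment. A closed passage removes a *transition*, whereas a mask removes an *action*, and the two differ when actions have random outcomes. *How much return is lost by substituting one for the other?*

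Theorem 1 of Feng et al. bounds the loss after $K$ updates by $\alpha\gamma^K+\beta(1-p_{\min})$. Here $\gamma$ is the discount factor, and every action has an outcome of probability at least $p_{\min}$. Their proof, the only one we know of, tracks the distance from the iterates to the optimal action-value function $Q^\star$ of the target. Besides a contraction lemma, it requires three estimates, each with its own case analysis on the mask. They concern the masked maximum of $Q^\star$, the masked backup of $Q^\star$, and the loss of a masked greedy policy.

We examine the last iterate instead of $Q^\star$. Two observations then replace the three estimates. First, the masked backup and the target backup give the same weight to a most likely successor, whether or not the action is masked. Second, after one update a masked action never scores higher than an available one, so the masked greedy policy is an ordinary greedy policy.

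This note contributes:

- A proof of the full theorem from one residual equation and one telescoping sum.
- The coefficient $\beta=2\gamma/(1-\gamma)^2$, in place of one of order $(1-\gamma)^{-3}$.
- An example showing that this coefficient is within a factor of two of the best possible.

## 2 RELATED WORKS

**Loss of Greedy Policies.** Singh & Yee (1994) bound the loss of a greedy policy by the distance to the optimal value function, and Lemma 3 of Feng et al. (2026) is a masked variant of that bound. Williams & Baird (1993) use the Bellman residual instead. The last step of our proof is their estimate, derived by telescoping as in Xie & Jiang (2020, Lemma 1 and Theorem 2). The same identity underlies potential-based reward shaping (Ng et al., 1999). It is also known that residuals can save a factor of the horizon (Munos, 2007; Xie & Jiang, 2020). These techniques are not ours. What we add is the pair of observations that lets them apply directly to masked updates.

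**Planning with an Inexact Model.** The simulation lemma (Kearns & Singh, 2002), made tight by Lobel & Parr (2024), compares the values of one policy in two nearby models. Our bound on the discrepancy between the two backups is the one-step estimate familiar from that lemma. A proof through the lemma itself would introduce a masked MDP, analyze value iteration there, and transfer two policies between the models. Our argument evaluates policies only in the target and treats iteration error and model error together.

## 3 THEORETICAL ANALYSIS

We first fix the setting, which is that of Feng et al. (2026, Appendix A), and then state and prove the theorem. No outside result is used.

### 3.1 NOTATIONS AND PROBLEM FORMULATION

**Source and Target MDPs.** The source MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, transition probabilities $p(s'|s,a)$, rewards $r:\mathcal S\to[0,1]$, and discount $\gamma\in[0,1)$. Write

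$$H:=\frac1{1-\gamma},\qquad p_{\min}:=\min_{s,a}\max_{s'}p(s'|s,a),\qquad \varepsilon:=1-p_{\min}.$$

A binary matrix $B$ with entries $b(s,s')$ describes the obstacles: the move from $s$ to $s'$ is *blocked* if $b(s,s')=0$. The target MDP $\mathcal M_B$ has the same rewards and an extra absorbing state $s_\perp$ with $r(s_\perp)=0$. Its transitions are

$$p_B(s'|s,a):=b(s,s')\,p(s'|s,a)\qquad(s,s'\in\mathcal S),$$

with all remaining probability sent to $s_\perp$. For a policy $\sigma$, let $V^\sigma_{\mathcal M_B}(s_0):=\mathbb E_\sigma\sum_{t\ge0}\gamma^t r(s_t)$ be its value in the target, and let $V^\star_{\mathcal M_B}:=\sup_\sigma V^\sigma_{\mathcal M_B}$.

**Feasibility Mask.** Put $m(s,a)=0$ if some most likely successor of $(s,a)$ is blocked, and $m(s,a)=1$ otherwise. We call the action *masked* in the first case and *available* in the second. Let $d(s,a)$ be a most likely successor, chosen to be blocked if possible. Then

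$$m(s,a)=b\big(s,d(s,a)\big),\qquad p\big(d(s,a)\,\big|\,s,a\big)\ge1-\varepsilon. \tag{1}$$

**Masked Bellman Operator.** For $Q:\mathcal S\times\mathcal A\to\mathbb R_+$, let $(\mathcal V^mQ)(s)$ be the maximum of $Q(s,a)$ over the available actions, or $r(s)$ if there are none. Define

$$(\mathcal T^mQ)(s,a):=r(s)+\gamma\sum_{s'\in\mathcal S}m(s,a)\,p(s'|s,a)\,(\mathcal V^mQ)(s'), \tag{2}$$

and iterate $Q^{k+1}:=\mathcal T^mQ^k$. The *masked greedy policy* $\pi^K_m$ selects an action maximizing $Q^K(s,\cdot)$ among the available ones. Ties, and states with no available action, may be resolved in any way, including at random.

### 3.2 THEOREM AND PROOF

**Theorem 1.** *For every $Q^0:\mathcal S\times\mathcal A\to[0,H]$ and every $K\ge0$,*

$$\Big\|V^{\pi^K_m}_{\mathcal M_B}-V^\star_{\mathcal M_B}\Big\|_\infty\le\frac{2\gamma^K}{(1-\gamma)^2}+\frac{2\gamma}{(1-\gamma)^2}\,(1-p_{\min}). \tag{3}$$

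*The bound of Feng et al. (2026, Theorem 1, as stated in full in their Appendix A.2) also holds:*

$$\Big\|V^{\pi^K_m}_{\mathcal M_B}-V^\star_{\mathcal M_B}\Big\|_\infty\le\frac{2\gamma^K}{(1-\gamma)^2}+\frac{2\gamma(1+\gamma)(1-\gamma^K)+\gamma(1-\gamma)^2}{(1-\gamma)^3}\,(1-p_{\min}). \tag{4}$$

*Proof.* Policy values lie in $[0,H]$, so both bounds are trivial for $K=0$. For $K\ge1$ we have $1-\gamma^K\ge1-\gamma$, so (3) implies (4). Fix $K\ge1$, put $v:=\mathcal V^mQ^K$, and extend $v$ and $Q^K$ by zero at $s_\perp$.

*The residual is small.* Since $1+\gamma H=H$, every $Q^k$ and $\mathcal V^mQ^k$ takes values in $[0,H]$. Changing each entry of $Q$ by at most $c$ changes $\mathcal V^mQ$ by at most $c$, and hence $\mathcal T^mQ$ by at most $\gamma c$. Therefore

$$\|Q^{K+1}-Q^K\|_\infty\le\gamma^K\|Q^1-Q^0\|_\infty\le\gamma^KH. \tag{5}$$

Define the residual $e(s,a):=r(s)+\gamma\sum_{s'}p_B(s'|s,a)\,v(s')-Q^K(s,a)$. It vanishes at $s_\perp$, and for $s\in\mathcal S$, Eq. (2) gives

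$$e(s,a)=(Q^{K+1}-Q^K)(s,a)+\gamma\sum_{s'\in\mathcal S}\big[b(s,s')-m(s,a)\big]\,p(s'|s,a)\,v(s'). \tag{6}$$

By (1), the term $s'=d(s,a)$ is zero, and the other successors have total probability at most $\varepsilon$. Thus $|e|\le\delta:=(\gamma^K+\gamma\varepsilon)H$.

*The policy is greedy over all actions.* Since $K\ge1$, Eq. (2) gives $Q^K(s,a)\ge r(s)$, with equality when $a$ is masked. Hence $Q^K(s,a)\le v(s)$ for every action, with equality for each action that $\pi^K_m$ can select. (At the sink, or when all actions are masked, both sides equal $r(s)$.)

*Telescoping.* Run any policy $\sigma$ in $\mathcal M_B$ from $s_0$. Then

$$
\begin{aligned}
V^\sigma_{\mathcal M_B}(s_0)-v(s_0)
&=\mathbb E_\sigma\sum_{t\ge0}\gamma^t\big[r(s_t)+\gamma v(s_{t+1})-v(s_t)\big]\\
&=\mathbb E_\sigma\sum_{t\ge0}\gamma^t\big[e(s_t,a_t)+Q^K(s_t,a_t)-v(s_t)\big].
\end{aligned} \tag{7}
$$

The first equality telescopes the bounded function $v$, and the second averages $s_{t+1}$ given $(s_t,a_t)$. By the two preceding paragraphs, (7) is at most $H\delta$ for every $\sigma$, and at least $-H\delta$ for $\sigma=\pi^K_m$. So $0\le V^\star_{\mathcal M_B}-V^{\pi^K_m}_{\mathcal M_B}\le2H\delta$, which is (3). $\square$

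## 4 EXAMINING THE BOUND

The proof above is complete. This section records two complements.

**Can the dependence on the horizon be reduced further?** It cannot for this mask, as a variant of the two-state example of Lobel & Parr (2024) shows. Let $\gamma>0$ and $0<\varepsilon<1/2$. Take a state $x$ with reward $1-\varepsilon$ and an absorbing state $y$ with reward $1$. At $x$, the action *stay* remains at $x$. The action *try* moves to $y$ with probability $\varepsilon$ and otherwise remains at $x$. Block only the move from $x$ to $y$. Then $p_{\min}=1-\varepsilon$ and no action is masked.

Start from $Q^0(s,a)=Hr(s)$ and write $v_k:=\mathcal V^mQ^k$. By induction, $v_k(x)<H=v_k(y)$ for all $k$. Thus for every $K\ge1$,

$$Q^K(x,\textit{try})-Q^K(x,\textit{stay})=\gamma\varepsilon\big(H-v_{K-1}(x)\big)>0,$$

and $\pi^K_m$ chooses *try*. In the target it is optimal to stay, so the loss at $x$ is

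$$\frac{1-\varepsilon}{1-\gamma}-\frac{1-\varepsilon}{1-\gamma+\gamma\varepsilon}=\frac{\gamma\varepsilon(1-\varepsilon)}{(1-\gamma)(1-\gamma+\gamma\varepsilon)}.$$

Let $K\to\infty$ and then $\varepsilon\to0$. Any bound $\alpha\gamma^K+\beta(1-p_{\min})$ with constants depending only on $\gamma$ must have $\beta\ge\gamma/(1-\gamma)^2$, which is half the coefficient in (3).

**What happens with a larger initialization?** The abridged statement in the main text of Feng et al. omits the condition $Q^0\le H$ imposed in their full statement. For arbitrary $Q^0\ge0$, put $C:=\max\{H,\|Q^0\|_\infty\}$. Since $1+\gamma C\le C$, the iterates stay in $[0,C]$. The same proof, with $\delta=(\gamma^K+\gamma\varepsilon)C$, bounds the loss by $2HC(\gamma^K+\gamma\varepsilon)$. In either case the increments in (5) decay geometrically, so the iterates converge.

## 5 CONCLUSION AND FUTURE WORK

The transfer guarantee for masked Bellman updates rests on one fact: the mask and the obstacles agree at a most likely successor. Applying this fact to the residual of the last iterate shortens the proof and gives the correct order in the horizon. Like the original theorem, our result concerns exact updates in a finite MDP with the prescribed mask. Eq. (6) may be a useful starting point for learned critics and for masks inferred from demonstrations, whose errors would enter it as additional terms.
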